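# Hidden activity ceilings in master equations fitted to a Wilson–Cowan gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The fluctuation expansion of Buice, Cowan and Chow starts from a Wilson–Cowan equation and infers a master equation whose transition rate, once normal ordered, is the given gain function. A transition rate must be nonnegative. We ask which nonnegative rate reproduces a given gain best, and whether the resulting network obeys the equation it was fitted to. With both excitatory and inhibitory inputs, an exact rate exists only for certain log-convex gains, which we classify. With excitatory inputs of largest weight $1/N$, we treat a class of meromorphic gains that includes tanh and the logistic function, and measure error uniformly over all activities. As $N\to\infty$, every optimal rate vanishes on a set of positive density above an explicit activity level. In the all-to-all tanh network, with rates depending on the total input, the least error is $e^{-2\pi N+O(\log N)}$. Started from Poisson data of mean below $\pi$, the optimal network converges to the Wilson–Cowan solution cut off at $\pi$. More generally, for $0<b\le\pi$, an error of $e^{-2bN+o(N)}$ in this network forces Wilson–Cowan dynamics up to activity $b$ and no further.

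## 1 Introduction

A rate equation describes a network of neurons through its mean activity and is silent about correlations. One way to recover them is to find a stochastic network behind the rate equation and expand about its mean. This is an inverse problem. Its predictions depend on whether it has a solution, and on how much of that solution the rate equation determines.

Buice, Cowan and Chow (2010) carried out this program for the equations of Wilson and Cowan (1972), building on the field theory of Buice and Cowan (2007). Their construction involves two functions. One is the activation rate $F$ of the master equation. The other is its normal ordered form, which is its average over independent Poisson counts and is required to equal the Wilson–Cowan gain $f$. Their expansion is written entirely in terms of $f$ and its derivatives. They argue by formal resummation that a suitable $F$ always exists, and compute its first correction for an all-to-all network with $f=\tanh$. The sign of $F$ is not discussed. Here we ask which nonnegative $F$ comes closest to a given $f$, and what the corresponding network does.

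The problem resembles the deblurring of an image. Poisson averaging nearly erases the fine structure of $F$, and a best fit will use that fine structure to gain a little accuracy. In an image this produces speckle. In a master equation it can change the dynamics, because one vanishing rate is a barrier that the activity cannot cross.

We show that this happens, and locate the barrier. For excitatory networks with gains of the meromorphic class defined in section 3, every rate with the least uniform error agrees asymptotically with $f$ below a level fixed by the complex poles of $f$. Above that level it vanishes at a positive fraction of the states. The all-to-all network, started below this level, stops there. Another rate, whose error is larger by at most a power of $N$, follows the rate equation throughout. The two networks can therefore differ at leading order, although each vertex of their fluctuation expansions agrees to exponential accuracy.

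Other treatments of neural master equations prescribe the transition rate and derive the rate equation from it. Examples are the system-size expansion of Bressloff (2009) and the limit theorems of Riedler and Buckwar (2013), which extend those of Kurtz (1970). Touboul and Ermentrout (2011) compare Bressloff's moment equations with the normal ordered ones and note that they correspond to different rates. In statistical language, $F$ is a nonnegative unbiased estimator of a function of Poisson means. The existence of such estimators is studied for one-parameter exponential families by Bar-Lev and Enis (1988), and for general input distributions by Jacob and Thiery (2015). Depoissonization theorems recover a sequence from its Poisson average under hypotheses on complex growth (Jacquet and Szpankowski, 1998) or on finite differences (Zacharovas, 2025). To our knowledge, neither the zeros of a best nonnegative fit nor the dynamics they produce have been considered.

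Several of our tools are borrowed. Bounding a dual linear program with the three lines theorem comes from population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). The parabolas that appear below are the classical domains of convergence of Laguerre series (Szász and Yeardley, 1958). Our main estimate adapts the ideas of the gap theorems of Ostrowski and Fabry (see Bieberbach, 1955).

In section 2 we classify the gains that can be realized exactly. Section 3 gives the least error for excitatory networks and shows how much of the rate a given accuracy determines. In section 4 we prove that optimal rates have zeros, and in section 5 we derive the dynamics of the all-to-all network. Two longer calculations are placed in the appendices.

## 2 Normal ordering revisited

The network has finitely many sites, with $n_i$ active neurons at site $i$. This number increases by one at rate $F_i(\vec n)\ge0$ and decreases by one at rate $\alpha n_i$, where $\alpha>0$. The mean activity $a_i=\langle n_i\rangle$ obeys
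$$\dot a_i=-\alpha a_i+\langle F_i(\vec n)\rangle .$$
Buice, Cowan and Chow expand the last term in normal ordered cumulants. All of these beyond the first vanish for independent Poisson counts, so the leading term is the Poisson average
$$\mathcal PF(\vec a)=\sum_{\vec n}F(\vec n)\prod_j e^{-a_j}\frac{a_j^{n_j}}{n_j!}.$$
We fix one site, with incoming weights $w_j$ and constant external input $I$. The requirement that the leading term be the Wilson–Cowan gain is
$$\mathcal PF(\vec a)=f(I+\vec w\cdot\vec a).\tag{1}$$

We will often use the following consequence of positivity. Put $r(z)=|z|-\operatorname{Re}z$. If a sequence $G\ge0$ has $\mathcal PG\le B$ on $[0,\infty)$, then $\mathcal PG$ is entire and
$$|\mathcal PG(z)|\le Be^{r(z)},\qquad G(n)\le eB\sqrt{n+1}.\tag{2}$$
The first bound is the triangle inequality for the power series. The second follows by keeping the $n$th term of $\mathcal PG(n)$ and using $n!\,e^n/n^n\le e\sqrt{n+1}$.

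Suppose first that the weights have both signs. Label the largest $w_1=w_+>0$ and the smallest $w_2=-w_-<0$. Assume that (1) holds on a nonempty open set of positive activities, and take $\vec a^{\,*}$ in this set. The series for $\mathcal PF$ converges on the polydisc $|a_j|<a_j^*$, which meets the set in an open subset. There $(w_1\partial_j-w_j\partial_1)\mathcal PF=0$, so this identity holds on the whole polydisc. Since $\partial_j\mathcal PF=\mathcal P\Delta_jF$, where $\Delta_j$ is the forward difference in $n_j$, comparison of Taylor coefficients gives
$$w_1\Delta_jF=w_j\Delta_1F.\tag{3}$$

Let $p=w_-/(w_++w_-)$ and $c_{kl}=p^k(1-p)^lF(k,l,0,\dots,0)$. The case $j=2$ of (3) reads $c_{k,l+1}=c_{kl}-c_{k+1,l}$. All $c_{kl}$ are nonnegative, so the sequence $c_{k0}$ is completely monotone. By Hausdorff's theorem it is the moment sequence of a finite positive measure on $0\le x\le1$. Substituting $x=p(1+\theta w_+)$ gives a measure $\tau$ on $[-1/w_+,1/w_-]$ such that
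$$F(\vec n)=\int\prod_j(1+\theta w_j)^{n_j}\,\tau(d\theta)\tag{4}$$
on the first coordinate axis. Both sides satisfy (3), which determines a function from its values on that axis, so (4) holds everywhere. Conversely, (4) is nonnegative for every such $\tau$, and its Poisson average is $\int e^{\theta\vec w\cdot\vec a}\,\tau(d\theta)$.

Allowing an error does not help if the fit must hold for all activities. Suppose $\mathcal PF\le B$ everywhere. For $a_1\ge4$ we have $r(z)\le1$ on the disc $|z-a_1|\le\sqrt{a_1}$. Then (2) and Cauchy's estimate give $|\partial_1\mathcal PF|\le eB/\sqrt{a_1}$. Any two values of $I+\vec w\cdot\vec a$ are attained at points that differ only by a fixed amount in $a_1$, with $a_1$ and $a_2$ as large as we please. At such points the values of $\mathcal PF$ are arbitrarily close. We have proved the following.

**Theorem 1.** *Suppose the weights have both signs. Equation (1) has a solution $F\ge0$ on a nonempty open set of positive activities if and only if, for the corresponding values $s=\vec w\cdot\vec a$,*
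$$f(I+s)=\int_{[-1/w_+,\,1/w_-]}e^{\theta s}\,\tau(d\theta)$$
*with $\tau$ a finite positive measure. If $f$ is bounded and nonnegative, the least error in (1), measured uniformly over all activities, is $\frac12(\sup f-\inf f)$. It is attained by a constant rate.*

An exactly realized gain at such a site is therefore log-convex. The logistic function is strictly log-concave, so it cannot be realized on any open set. The inhibition by correlations found by Buice, Cowan and Chow relies on $f''<0$, which is also excluded at such a site.

Suppose now that all weights are nonnegative, with largest weight $w_1=1/N>0$, and absorb $I$ into $f$. The problem reduces to one variable. Given $F$, the sequence $G(n)=F(n,0,\dots,0)$ has $\mathcal PG(Ns)=\mathcal PF(Ns,0,\dots,0)$. Given $G\ge0$, let each active neuron at site $j$ be counted independently with probability $Nw_j$, and let $F(\vec n)$ be the expectation of $G$ at the resulting count. Thinning preserves Poisson laws, so $\mathcal PF(\vec a)=\mathcal PG(N\vec w\cdot\vec a)$. The least uniform error in (1) is thus
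$$\varepsilon_N=\inf_{G\ge0}E_N(G),\qquad E_N(G)=\sup_{s\ge0}|\mathcal PG(Ns)-f(s)|.$$
An exact solution exists precisely when $e^{Ns}f(s)$ is entire with nonnegative Taylor coefficients. This allows $f(s)=1-e^{-s}$ for $N\ge1$, but excludes tanh.

## 3 Approximation of the Gain Function

The level sets of $r$ are parabolas around the positive axis, and $r(\zeta^2)=2(\operatorname{Im}\zeta)^2$. We call a real function $f$ on $[0,\infty)$ *admissible* if $f(s)\ge\kappa\min(s,1)$ for some $\kappa>0$, and
$$f(s)=f_\infty+\int\frac{\mu(d\sigma)}{s-\sigma}.\tag{5}$$
Here $f_\infty$ is real, and $\mu$ is a finite complex measure with two parts. The first is a nonempty finite set of nonzero atoms on a parabola $r(\sigma)=\rho>0$. The second is carried by $r(\sigma)\ge\rho'$ for some $\rho'>\rho$. In other words, the innermost singularities of $f$ are simple poles on the parabola $r=\rho$.

The usual sigmoids are admissible. They approach their limit exponentially inside any such parabola, so Cauchy's formula on $r=\rho'$ gives (5). In particular,
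$$\rho=\frac\pi2\ \text{ for }\tanh s,\qquad \rho=\sqrt{h^2+\pi^2/k^2}-h\ \text{ for }\frac1{1+e^{-k(s-h)}},\quad k>0.$$
From now on $f$ is admissible, $N$ is large, and $C$ denotes constants independent of $N$ and $n$.

The Poisson average of $(1+p)^n$ is $e^{p\lambda}$ at mean $\lambda$, so we decompose $f$ into exponentials. Put $\beta=|\sigma|/\sigma-1$. Then $\beta\ne0$ and $|1+\beta|=1$, which gives
$$\operatorname{Re}\beta=-\tfrac12|\beta|^2,\qquad \operatorname{Re}\frac1\beta=-\frac12,\qquad |1+t\beta|^2=1+t(t-1)|\beta|^2 .\tag{6}$$
Also $\operatorname{Re}(\beta\sigma)=r(\sigma)$. Hence $(s-\sigma)^{-1}=-\beta\int_0^\infty e^{v\beta(s-\sigma)}dv$ for $s\ge0$, and
$$f(s)=f_\infty+\operatorname{Re}\int e^{v\beta s}\,d\chi,\qquad d\chi=-\beta e^{-v\beta\sigma}\mu(d\sigma)\,dv .$$
The total variation of this measure is $|d\chi|=|\beta|e^{-vr(\sigma)}|\mu|(d\sigma)\,dv$.

By (6), the terms with $v\le N$ are Poisson averages of bounded sequences. We separate them by writing
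$$U_N(n)=f_\infty+\operatorname{Re}\int_{v\le N}\Big(1+\frac{v\beta}N\Big)^nd\chi,\qquad R_N(s)=\operatorname{Re}\int_{v>N}e^{v\beta s}\,d\chi,$$
so that $f(s)=\mathcal PU_N(Ns)+R_N(s)$. In appendix A we show that
$$|U_N(n)-f(n/N)|\le \frac CN\min(n/N,1),\qquad n\ge1.\tag{7}$$
In particular $U_N(n)\ge\kappa/2N$ for $n\ge1$. The value at zero causes no difficulty. For any real sequence $V$ we have $|V(0)-f(0)|\le E_N(V)$, so resetting $V(0)$ to $f(0)\ge0$ at most doubles the error.

It remains to approximate $R_N$ without losing positivity. This is also done in appendix A, with the following result.

**Theorem 2.** *For admissible $f$ and large $N$,*
$$C^{-1}e^{-4\rho N}\le\varepsilon_N\le CN^5e^{-4\rho N}.$$
*The upper bound is met by a rate $G^0_N\ge0$ that satisfies (7) for all $n\ge0$.*

We call $G_N^0$ the *regular rate*.

### 3.1 Accuracy and the range over which the rate is determined

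For $0<b\le2\rho$, say that rates $G_N\ge0$ are *accurate to level $b$* if $E_N(G_N)\le e^{-2bN+o(N)}$. We now compare such rates with the regular rate.

Fix $0<b_1<b$ and put $h(s)=\mathcal P(G_N-G_N^0)(Ns)$. Write $s=\zeta^2$ and $y=\operatorname{Im}\zeta$. We have $|h|\le Ce^{-2b_1N}$ on $y=0$, and $|h|\le Ce^{2Ny^2}$ everywhere by (2). The three lines theorem gives
$$|h(\zeta^2)|\le C\exp\big(N(-2b_1+4\sqrt{b_1}\,|y|)\big),\qquad |y|\le\sqrt{b_1}.$$
On the circle $|s|=n/N\le b_1$ we have $|y|\le\sqrt{n/N}$ and $|e^{Ns}|=e^{n-2Ny^2}$. Cauchy's estimate for the $n$th Taylor coefficient of $e^{Ns}h(s)$ then yields
$$|G_N(n)-G^0_N(n)|\le C\sqrt{n+1}\,\exp\Big(-2N\big(\sqrt{b_1}-\sqrt{n/N}\big)^2\Big).\tag{8}$$
The case $n=0$ follows directly from the bound on $h(0)$.

Thus, for every $b'<b$, a rate accurate to level $b$ is exponentially close to the regular rate on $n\le b'N$. In particular $G_N(n)-f(n/N)\to0$ uniformly there.

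## 4 Dual Analysis of the Optimal Rate

We call $G\ge0$ *optimal* if $E_N(G)=\varepsilon_N$. Optimal rates exist. By (2), a minimizing sequence has a pointwise convergent subsequence, and its Poisson averages converge by dominated convergence. Optimal rates are accurate to level $2\rho$, so section 3.1 describes them below that level. To describe them above it, we show that a rate which is positive at too many states can be improved.

Put $c=4\rho$. The dual variables of the problem are finite signed measures $\nu$ on $[0,\infty)$. For such a measure define
$$m_n=\int e^{-\lambda}\frac{\lambda^n}{n!}\,\nu(d\lambda),\qquad M(z)=\int e^{\lambda(z-1)}\nu(d\lambda).$$
The function $M$ is analytic in $\operatorname{Re}z<1$ and equals $\sum m_nz^n$ on the closed unit disc. We consider measures with
$$\|\nu\|\le1,\qquad \sum_n|m_n|\le e^{-cN},\tag{9}$$
where $\|\nu\|$ is the total variation. Set
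$$\Omega=\{z:|z|>1,\ \operatorname{Re}z<1\},\qquad u(z)=2c\operatorname{Re}\frac1{z-1}.$$
The map $z\mapsto1/(z-1)$ takes $\Omega$ to a strip. We have $u=-c$ on the unit circle and $u=0$ on the line $\operatorname{Re}z=1$. The function $M(z)e^{-2cN/(z-1)}$ is bounded on $\Omega$, and by (9) its modulus is at most one at all boundary points other than $1$ and $\infty$. The maximum principle gives
$$|M(z)|\le e^{Nu(z)},\qquad z\in\Omega.\tag{10}$$

The main step is that (10) improves exponentially when enough of the $m_n$ vanish. Fix an interval $J=[x_1,x_2]$ with $c/2<x_1<x_2$, and a number
$$d>\frac2\pi\arcsin\sqrt{\frac c{2x_1}}.$$

**Gap estimate.** *For each compact $Q\subset\Omega$ there is $\delta_0>0$ such that the following holds for large $N$. If $\nu$ satisfies (9), and $m_n=0$ for at least $d|J|N$ integers $n\in NJ$, then $|M|\le e^{N(u-\delta_0)}$ on $Q$.*

The proof is given in appendix B. We apply the estimate to the remainder $R_N$. Let $\nu$ satisfy its hypotheses, and substitute $v=Nt$ to obtain
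$$\Big|\int R_N(\lambda/N)\,\nu(d\lambda)\Big|\le2N\int|\mu|(d\sigma)\int_1^\infty|M(1+t\beta)|\,e^{-Nr(\sigma)t}\,dt .$$
For $t>1$, (6) shows that $1+t\beta\in\Omega$ and $u(1+t\beta)=-c/t$. By (10), the integrand is at most $\exp(-N(4\rho/t+r(\sigma)t))$. There are three cases.

- If $r(\sigma)\ge\rho'$, then $4\rho/t+r(\sigma)t\ge4\sqrt{\rho\rho'}>c$.
- If $r(\sigma)=\rho$ and $t\notin[3/2,3]$, then $4\rho/t+\rho t\ge25\rho/6>c$.
- The remaining points $1+t\beta$ form finitely many compact segments in $\Omega$. Taking their union as $Q$, we bound the integrand by $e^{-N(c+\delta_0)}$.

The factor $e^{-Nr(\sigma)t}$ controls the tail in $t$. Consequently there is $\delta>0$, independent of $N$ and $\nu$, with
$$\Big|\int R_N(\lambda/N)\,\nu(d\lambda)\Big|\le CNe^{-(c+2\delta)N}.\tag{11}$$

Now let $G$ be optimal, let $S=\{n\in NJ:G(n)>0\}$, and suppose that $|S|\ge d|J|N$. We claim that there is a finitely supported real sequence $H$ such that
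$$|H(n)|\le e^{-\delta N}\ \text{ for }n\notin S,\qquad \sup_{s\ge0}|\mathcal PH(Ns)-R_N(s)|<e^{-(c+\delta)N}.\tag{12}$$

To see this, work in the space of continuous functions on $[0,\infty)$ that vanish at infinity. It contains $R_N(\cdot/N)$, because $\operatorname{Re}\beta<0$. The functions $\mathcal PH+\phi$, with $H$ obeying the first condition in (12) and $\|\phi\|_\infty<e^{-(c+\delta)N}$, form an open convex set. If $R_N(\cdot/N)$ lay outside it, the Hahn–Banach theorem would provide a separating measure $\nu\ne0$. Since $H$ is unrestricted on $S$, we would have $m_n=0$ on $S$, and
$$\int R_N(\lambda/N)\,\nu(d\lambda)\ge e^{-(c+\delta)N}\Big(\|\nu\|+e^{cN}\sum_n|m_n|\Big).$$
Normalize the bracket to one. Then (9) holds, and we contradict (11) for large $N$. This proves the claim.

Let $V$ be $U_N+H$ with its value at zero reset to $f(0)$. It is nonnegative outside $S$, since $U_N(n)\ge\kappa/2N$ for $n\ge1$. By (12) and the lower bound in Theorem 2,
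$$E_N(V)<2e^{-(c+\delta)N}<\varepsilon_N .$$
The rate $G$ is strictly positive on the finite set $S$. For small $t>0$, the sequence $(1-t)G+tV$ is therefore nonnegative everywhere, and by convexity its error is below $\varepsilon_N$. This is impossible, so $|S|<d|J|N$ for large $N$. Letting $d$ decrease to its lower limit, and applying the result to each piece of a fine partition of $J$, we arrive at the following.

**Theorem 3.** *Let $f$ be admissible and let $G_N$ be any optimal rates. For each $b'<2\rho$, we have $G_N(n)-f(n/N)\to0$ uniformly on $n\le b'N$. For each compact interval $J\subset(2\rho,\infty)$,*
$$\liminf_{N\to\infty}\frac1N\#\{n\in NJ:G_N(n)=0\}\ \ge\ \int_J\frac2\pi\arccos\sqrt{\frac{2\rho}x}\;dx .$$

In particular, there are zeros $n_N$ with $n_N/N\to2\rho$. For tanh the zeros begin at activity $\pi$. Beyond $2\pi$ they make up at least half of the states, and the lower bound on their density tends to one at high activity.

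## 5 All-to-All Networks and Activity Ceilings

We now take $N$ sites with $w_{ij}=1/N$ and $F_i(\vec n)=G_N(\sum_jn_j)$. The initial counts are independent Poisson variables of mean $a_0\ge0$. We compare the population activity $x_N=N^{-1}\sum_jn_j$ with the solution of
$$\dot a=-\alpha a+f(a),\qquad a(0)=a_0.$$
Let $G_N$ be accurate to level $b$, with $a_0<b$. The process does not explode, by (2), and
$$x_N(t)=x_N(0)+\int_0^t\big[G_N(Nx_N)-\alpha x_N\big]dt'+Y_N(t).$$
Here $Y_N$ is a martingale with predictable quadratic variation $N^{-1}\int_0^t[G_N(Nx_N)+\alpha x_N]\,dt'$.

Until $x_N$ exceeds a fixed $b'<b$, the drift is $f(x_N)-\alpha x_N+o(1)$ by section 3.1, and the quadratic variation is $O(1/N)$. Since $f$ is Lipschitz, the inequalities of Doob and Gronwall show, as in Kurtz (1970), that $x_N\to a$ uniformly in probability on each interval $[0,T]$ on which $a<b$. For the regular rate the same argument applies on every $[0,T]$.

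Suppose in addition that $G_N(n_N)=0$ with $n_N/N\to b$. Except on an event of exponentially small probability, the total count starts at or below $n_N$, and it can then never exceed $n_N$. In that case (2) bounds the quadratic variation on $[0,T]$ by $O(N^{-1/2})$, so $\sup_{t\le T}|Y_N|\to0$ in probability.

If $a$ reaches $b$ in finite time, uniqueness of solutions gives $f(b)>\alpha b$, and $a$ stays above $b$ afterwards. Choose $\eta>0$ so small that $a_0<b-4\eta$ and $f(x)>\alpha x$ on $[b-4\eta,b]$. At the time when $a=b-\eta$, we have $x_N>b-2\eta$ with probability tending to one. To fall below $b-4\eta$ later, $x_N$ must cross $[b-4\eta,b-2\eta]$ against a positive drift. This requires $Y_N$ to decrease by at least $\eta$, which has vanishing probability. As $\eta$ is arbitrary, $x_N\to\min(a,b)$.

The mean activity has the same limit. Outside the exceptional event, $x_N$ is bounded. On that event, (2) bounds the drift above by $CN$, so the conditional mean of $x_N(t)$ is at most $x_N(0)+CNt$. Its contribution is exponentially small.

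Optimal rates have such a zero at $b=2\rho$. When $f$ is nondecreasing, we can also place one at any $b\in(0,2\rho]$. The auxiliary gain $\tilde f(s)=1+1/(s+b/4)$ is admissible, with $2\tilde\rho=b$. Let $\tilde G_N$ and $\tilde G_N^0$ be its optimal and regular rates. Put $H(0)=0$ and, for $n\ge1$,
$$H(n)=\tilde G_N(n)-\tilde G^0_N(n),\qquad q_N(n)=-H(n)/G^0_N(n).$$
Theorem 2 gives $|\mathcal PH|\le CN^5e^{-2bN}$ on the positive axis.

For $0<b'<b$, (8) shows that $q_N\to0$ uniformly on $1\le n\le b'N$. For $n\ge b'N$ we have, uniformly,
$$q_N(n)\le(\tilde f/f)(n/N)+o(1).$$
Equality holds up to $o(1)$ at the zeros of $\tilde G_N$, some of which have $n/N\to b$. The ratio $\tilde f/f$ is strictly decreasing. Hence $q_N$ attains its maximum at some $n_N$ with $n_N/N\to b$, and this maximum tends to $\tilde f(b)/f(b)>0$. The rate $G_N^0+H/q_N(n_N)$ is then nonnegative, vanishes at $n_N$, and has error $O(N^5e^{-2bN})$. We collect these conclusions.

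**Theorem 4.** *Consider the all-to-all network above, with $f$ admissible and $0\le a_0<b\le2\rho$.*

1. *For any rates accurate to level $b$, $x_N(t)\to a(t)$ on each $[0,T]$ on which $a<b$. For the regular rates this holds on every $[0,T]$.*
2. *For any optimal rates, $x_N(t)\to\min(a(t),2\rho)$.*
3. *If $f$ is nondecreasing, there are rates with error $O(N^5e^{-2bN})$ for which $x_N(t)\to\min(a(t),b)$.*

*The convergence is in probability, uniformly on bounded time intervals. In 2 and 3 the mean activity converges to the same limit at each time.*

The barrier at $2\rho$ does not depend on our symmetric choice of rates. Suppose each $F_i(\vec n)$ has the least uniform error in (1). Let $G(n)$ be the average of $N^{-1}\sum_iF_i$ over uniform random placements of $n$ active neurons. Setting all activities equal in (1) shows that $G$ is optimal. Wherever $G(n)=0$, every $F_i$ vanishes on every configuration with total count $n$.

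These ceilings leave almost no trace in the fluctuation expansion. Let $G_N$ be accurate to level $b$, and let $g_N(s)=\mathcal PG_N(Ns)$ be its exact normal ordered gain. By (2) and (5), $(g_N-f)(\zeta^2)$ is analytic and bounded by $Ce^{CN}$ in a fixed strip about the real axis. The three lines theorem bounds it by $e^{-2bN+o(N)}$ for $|\operatorname{Im}\zeta|\le1/N$. In the $s$ plane this region contains the disc of radius $N^{-2}$ about each $s\ge0$. Cauchy's estimate gives, for every fixed $k$,
$$\sup_{s\ge0}\big|g_N^{(k)}(s)-f^{(k)}(s)\big|\le e^{-2bN+o(N)}.\tag{13}$$
The rate enters the generalized activity equations, and each finite order of the loop expansion, only through finitely many of these derivatives.

Consider finally the example of Buice, Cowan and Chow, with $f=\tanh$ and $a_0=2$. The optimal network reaches its ceiling exactly when $\alpha<\tanh(\pi)/\pi\approx0.317$. At $\alpha=0.2$ the rate equation approaches a fixed point near $5$ with relaxation rate near $0.2$, so the system is far from a bifurcation. On bounded time intervals the generalized activity equations predict a correction of order $1/N$. The master equation that fits tanh best stops at $\pi$.

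## 6 Discussion

Buice, Cowan and Chow asked what constraints a mean field theory places on the microscopic theory behind it. For the all-to-all excitatory network with a nondecreasing admissible gain, we have obtained a sharp answer at leading order. Matching the normal ordered gain to within $e^{-2bN+o(N)}$ determines the dynamics up to activity $b$ and no further. Positivity of the rate limits $b$ to $2\rho$, and every optimal rate departs from the rate equation at that level.

These results leave the fluctuation expansion available for well-behaved rates. The regular rate reproduces the gain beyond all orders in $1/N$ and has the expected limit. The simulations of Buice, Cowan and Chow use a rate close to $f(n/N)$ and are unaffected. What the results show is that large connectivity and distance from criticality do not by themselves justify the truncation. An assumption on the rate is also needed.

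At leading order, monotonicity is enough. For a monotone sequence with entire Poisson average, $|G(n)-\mathcal PG(n)|\le2\sqrt n\,|(\mathcal PG)'(n)|$ for $n\ge1$ (Zacharovas, 2025, Corollary 1.3). Together with (13), this shows that monotone rates accurate to any positive level converge to $f$ on every bounded range.

Several questions remain. We have measured error uniformly over all activities, and have not treated approximate fits on a bounded range, where mixed inputs may behave quite differently. We have not shown that the density bound in Theorem 3 is attained. Nor have we found the limiting motion of an optimal network that starts above its ceiling, where it must descend through the zeros of its rate.

## Appendix A: The least error

We first prove (7). For $t=v/N\le1$, both $1+t\beta$ and $e^{t\beta}$ have modulus at most one, and they differ by at most $t^2|\beta|^2/2$. The difference $D=|(1+t\beta)^n-e^{nt\beta}|$ is therefore at most $2nt^2$.

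If $t\le1/2$, put $y=t|\beta|^2/4\le1/2$. By (6), both moduli are at most $e^{-y}$, so $D\le2t\,ny\,e^{-(n-1)y}\le2t$. If $t>1/2$, then $D\le2\le4t$. In all cases
$$D\le\frac{4(v+v^2)}N\min(n/N,1).$$
Integrating against $|d\chi|$ and using $|R_N|\le Ce^{-\rho N}$ gives (7).

For the upper bound we use three classical facts about the Laguerre polynomials $L_n$ and the Bessel function $J_0$. For $t,\lambda\ge0$ and $\operatorname{Re}q>0$,
$$e^{-\lambda}\sum_nL_n(t)\frac{\lambda^n}{n!}=J_0(2\sqrt{\lambda t}),\qquad |L_n(t)|\le e^{t/2},\qquad q\int_0^\infty e^{-qt}J_0(2\sqrt{\lambda t})\,dt=e^{-\lambda/q}.$$
The first two are in Szegő (1975, §§5.1 and 7.21), and the third follows by termwise integration.

Take $q=-N/(v\beta)$, so that $\operatorname{Re}q=N/2v$, $|q\beta|=N/v$ and $e^{-Ns/q}=e^{v\beta s}$. With $T=8\rho N-16\log N$, define
$$H(n)=\operatorname{Re}\int_{v>N}q\int_0^Te^{-qt}L_n(t)\,dt\,d\chi,\qquad K=\int_N^\infty e^{-\rho v-TN/(2v)}\,dv .$$
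Using $\operatorname{Re}q<1/2$ for the first bound and $|J_0|\le1$ for the second, we find
$$|H(n)|\le\|\mu\|\,Te^{T/2}K,\qquad |\mathcal PH(Ns)-R_N(s)|\le2\|\mu\|K .$$

To estimate $K$, substitute $v=Nx$. The exponent becomes $-N\varphi(x)$, where $\varphi(x)=\rho x+T/(2Nx)$ is at least $\varphi_0=\sqrt{2\rho T/N}$. Since $e^{-N\varphi}\le e^{-(N-1)\varphi_0}e^{-\rho x}$ and $N\varphi_0=4\rho N-4\log N+o(1)$, we get
$$K\le CN^5e^{-4\rho N},\qquad |H(n)|\le CN^{-2}.$$
Let $G_N^0$ be $U_N+H$ with its value at zero reset to $f(0)$. It satisfies (7) for all $n\ge0$, is therefore nonnegative for large $N$, and has the stated error.

For the lower bound, let $G\ge0$ and $g(s)=\mathcal PG(Ns)$. We may assume $E_N(G)\le\sup f$, so that (2) holds with $B=2\sup f$. Put $y_0=\sqrt{\rho/2}$ and fix $y_1\in(y_0,\sqrt{\rho'/2})$. In the strip $0\le\operatorname{Im}\zeta\le y_1$, the only singularities of $f(\zeta^2)$ are simple poles $\zeta_1,\dots,\zeta_k$ at height $y_0$. Away from them it is bounded, because $|s-\sigma|\ge|r(s)-r(\sigma)|/2$. Define
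$$\Lambda(h)=\int_{-\infty}^\infty h(\zeta^2)\,e^{i\omega\zeta}\,\frac{\prod_{j=2}^k(\zeta-\zeta_j)}{(\zeta+i)^{k+1}}\,d\zeta .$$
The rational factor is $O(|\zeta+i|^{-2})$ in the closed upper half plane.

Moving the contour to height $y_1$ picks up exactly one residue of the integrand for $f$. Hence $|\Lambda(f)|\ge c_1e^{-\omega y_0}$ for large $\omega$, with $c_1>0$. Moving it to height $\omega/4N$ and using (2) gives $|\Lambda(g)|\le Ce^{-\omega^2/8N}$.

Choose $\omega=8Ny_0+L$, so that $\omega^2/8N\ge\omega y_0+Ly_0$. For a sufficiently large constant $L$,
$$CE_N(G)\ge|\Lambda(f-g)|\ge\tfrac12c_1e^{-\omega y_0}=\tfrac12c_1e^{-Ly_0}e^{-4\rho N}.$$
This completes the proof of Theorem 2.

## Appendix B: The gap estimate

If the estimate were false, there would be a sequence $N\to\infty$ and measures $\nu$ satisfying its hypotheses with
$$\max_Q|M|e^{-Nu}\ge e^{-o(N)}.\tag{14}$$
We show that, along a subsequence, the zeros of $m_n$ force a whole block of coefficients to be small. We then show that such a block contradicts (14).

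For $z=e^{t+i\phi}\ne1$, direct calculation gives
$$e^{Nu(z)}=e^{-cN}|z|^{N\gamma(z)},\qquad \gamma(z)=\frac{c\sinh t}{t(\cosh t-\cos\phi)}.$$
The function $\gamma$ extends continuously to the unit circle away from $z=1$. There it equals $c/(1-\cos\phi)$ and takes every value in $[c/2,\infty)$. For $t>0$, comparison of power series gives $2(\sinh t-t)\le t(\cosh t-1)$, and therefore
$$\gamma(z)\le\frac c{1-\cos\phi}.\tag{15}$$

**Interpolation of the coefficients.** By the choice of $d$, we can fix $\theta\in(0,\pi)$ with $\theta<\pi d$ and $x_0:=c/(1-\cos\theta)<x_1$. For $\operatorname{Re}\xi>0$, Hankel's formula gives
$$m(\xi):=\int\frac{e^{-\lambda}\lambda^\xi}{\Gamma(\xi+1)}\,\nu(d\lambda)=\frac1{2\pi i}\int M(z)z^{-\xi-1}dz .$$
This function is analytic and equals $m_n$ at the positive integers.

We choose the contour to be symmetric about the real axis. Fix $\ell>1$ with $\ell\cos\theta<1$. The upper half follows the unit circle from $1$ to $e^{i\theta}$, goes radially to $\ell e^{i\theta}$, follows $|z|=\ell$ to $-\ell$, and continues along the negative axis. The contour lies in $\operatorname{Re}z\le1$, which justifies the exchange of integrals. By (9), (10) and (15), we have $|M(z)|\le e^{-cN}|z|^{x_0N}$ along all of it.

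Put $\eta=(x_1-x_0)/2$, and let $W$ be the neighborhood of $J$ given by $\operatorname{Re}\xi>x_0+\eta$ and $|\operatorname{Im}\xi|<\eta(\log\ell)/\pi$. Consider the integrand for $m(N\xi)$ with $\xi\in W$. Where $|\arg z|\le\theta$, it is at most $e^{-cN+\theta N|\operatorname{Im}\xi|}$. On the rest of the contour $|z|\ge\ell$, and it is at most $e^{-cN}(\ell/|z|)^{\eta N}/|z|$. Hence, uniformly on $W$,
$$\psi_N(\xi):=c+\frac1N\log|m(N\xi)|\le\theta|\operatorname{Im}\xi|+o(1).$$

**A block of small coefficients.** The functions $\psi_N$ are subharmonic and locally uniformly bounded above. By the compactness theorem for such functions (Hörmander, 1990, Theorem 4.1.9), a subsequence either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic function $\psi$. In the second case $\limsup\sup_A\psi_N\le\sup_A\psi$ for every compact $A\subset W$.

Consider the second case. We have $\psi\le\theta|\operatorname{Im}\xi|$. The Riesz measure $\Sigma=\Delta\psi/2\pi$ is the weak limit of the zero counting measures of $m(N\xi)$ divided by $N$. Since $J$ is compact, $\Sigma(J)\ge d|J|$.

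Suppose $\psi=0$ throughout $J$. For $x\in J$ and small $\epsilon>0$, Jensen's formula gives
$$\int\log^+\frac{\epsilon}{|\xi-x|}\,\Sigma(d\xi)=\frac1{2\pi}\int_0^{2\pi}\psi(x+\epsilon e^{i\phi})\,d\phi\le\frac{2\theta\epsilon}\pi .$$
In particular, $\Sigma$ has no atoms in $J$. Integrate over $x\in J$. Each $\xi\in J$ at distance at least $\epsilon$ from the endpoints contributes $2\epsilon$ on the left. Letting $\epsilon\to0$ gives $\Sigma(J)\le\theta|J|/\pi<d|J|$, a contradiction.

So $\psi$ is negative somewhere on $J$. By upper semicontinuity, it is bounded above by a negative constant on a subinterval. In both cases there are $\delta_1>0$ and $y_1<y_2$ in $J$ such that, along the subsequence,
$$|m_n|\le e^{-(c+\delta_1)N},\qquad y_1N\le n\le y_2N.\tag{16}$$

**Propagation to $Q$.** Choose $z_0$ on the unit circle with $\gamma(z_0)=(y_1+y_2)/2$, and put $\eta_1=(y_2-y_1)/4$. Let $\mathcal D$ be a disc about $z_0$ that lies in $\operatorname{Re}z<1$ and avoids the origin. Take it so small that, on $\mathcal D$,
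$$y_1+\eta_1\le\gamma\le y_2-\eta_1,\qquad |z|^{y_2}\le e^{\delta_1/2}.$$

Write $M=M_1+M_2$ with $M_1=\sum_{n\le y_2N}m_nz^n$. For $z\in\mathcal D$, (9) and (16) give
$$|M_1|e^{-Nu}\le|z|^{-\eta_1N}+CNe^{-\delta_1N/2}\quad\text{if }|z|>1,\tag{17}$$
$$|M_2|e^{-Nu}\le|z|^{\eta_1N}\quad\text{if }|z|\le1.\tag{18}$$
By (10), (17) and (18), the analytic function $M_2e^{-2cN/(z-1)}$ is bounded by $3$ on $\mathcal D$ for large $N$. By (18), it is exponentially small on a fixed closed disc in $\mathcal D\cap\{|z|<1\}$.

By the two constants theorem, analytic functions that are uniformly bounded on a domain and exponentially small on one fixed disc are exponentially small on every compact subset. Thus $|M_2|e^{-Nu}$ is exponentially small on a fixed closed disc in $\mathcal D\cap\Omega$. By (17), so is $|M|e^{-Nu}$.

Finally, $Me^{-2cN/(z-1)}$ is bounded by one on the connected domain $\Omega$. A second application of the two constants theorem makes it exponentially small on $Q$. This contradicts (14) and proves the gap estimate.
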